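\documentclass[journal,letterpaper]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Z}{\mathcal{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{The Minimax Regret of Binary Mixable Losses against Switching Oracles, up to a Vanishing Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online prediction against an oracle that uses a different constant prediction on each of $S$ segments of $T$ rounds. For an $\alpha$-mixable loss, known mixture schemes pay the source coding redundancy of $\alpha^{-1}\log(T/S)$ per switch. We determine how far this can be improved for smooth losses on two outcomes whose mixability is tight at a single point, to order $k$. The true redundancy per switch is $\alpha^{-1}(\log n-\frac2k\log\log n)+O(1)$, where $n=T/S$. This holds uniformly in $S$, and a polynomial time mixture attains it. For every fixed $S$, we then find the minimax regret up to an additive $o(1)$, with an explicit constant term. For the square loss on $[-1,1]$ with one switch, it equals $4\log T-4\log\log T+2\log\frac{27\pi}{4\cdot 23^{3/2}}+o(1)$. This extends the static formula of Takimoto and Warmuth to change points and to general losses.
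\end{abstract}

\section{Introduction}
Mixing restarted copies of a static algorithm is the standard way to predict in a changing environment \cite{willems,gll,source}. The price of the mixture is the code length of the switch times. We ask whether this price must be paid in full when the loss is not the logarithmic one.

\subsection{Online Learning}
In each round $t=1,\ldots,T$, a learner announces $p_t\in[0,1]$, observes $y_t\in\{0,1\}$ and suffers $l(p_t,y_t)$. The outcome sequence is arbitrary. All logarithms are natural.

\subsection{Types of Losses}
\subsubsection{Proper Losses}
We consider losses that satisfy
\begin{align}
l(p,y)-l(q,y)=\int_p^q (y-r)\,w(r)\,dr,\label{eq:proper}
\end{align}
where $w$ is continuous and positive on $[0,1]$. Such a loss is proper: the expected loss on a Bernoulli($p$) outcome is minimized by predicting $p$.

\subsubsection{Mixable Losses}
A loss is $\alpha$-mixable if, for all predictions $p_i$ and probabilities $\pi_i$, some $p$ satisfies $e^{-\alpha l(p,y)}\geq\sum_i\pi_ie^{-\alpha l(p_i,y)}$ for both $y$. Learners can then be merged into one that trails the $i$th by at most $\alpha^{-1}\log(1/\pi_i)$ \cite{vovk}. For \eqref{eq:proper}, the largest such $\alpha$ is given by $1/\alpha=\max_r r(1-r)w(r)$ \cite{hkw,erw}. We call
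\begin{align*}
h(r)\triangleq1-\alpha\, r(1-r)w(r)\in[0,1]
\end{align*}
the defect of the loss.

\begin{definition}\label{def:order}
The loss has order $k>0$ and coefficient $\kappa>0$ if $h$ has a single zero $\theta_0$ and, with $\sigma^2=\theta_0(1-\theta_0)$,
\begin{align*}
h(\theta_0+\sigma z)=(\kappa+o(1))|z|^k\quad\text{as }z\to0.
\end{align*}
\end{definition}
We assume Definition \ref{def:order} throughout. A unique nondegenerate maximum of $r(1-r)w(r)$ gives $k=2$. The square loss $4(p-y)^2$ has $(\alpha,k,\kappa)=(\frac12,2,1)$, and the spherical loss has $(\sqrt2,2,\frac52)$. Every order occurs, as $h(r)=|2r-1|^k$ shows. The log-loss, for which $h\equiv0$, is excluded.

\subsection{Notion of Regret and Oracle}
A competitor $\xi$ consists of times $0=\tau_0<\tau_1<\cdots<\tau_S=T$ and values $\theta_1,\ldots,\theta_S\in[0,1]$. It predicts $\xi_t=\theta_s$ on the segment $(\tau_{s-1},\tau_s]$. The switching oracle selects the best competitor in hindsight, and the minimax regret is
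\begin{align*}
V(S,T)\triangleq\inf_{\text{learner}}\ \max_{y,\,\xi}\ \sum_{t=1}^T\big(l(p_t,y_t)-l(\xi_t,y_t)\big).
\end{align*}

\subsection{Problem Definition and Literature Review}
Given a base algorithm with concave static regret bound $R_B$, Gokcesu and Gokcesu \cite{source} obtain the regret
\begin{align}
SR_B(T/S)+\frac{1+o(1)}{\alpha}\,S\log(T/S)\label{eq:source}
\end{align}
for every mixable loss. They adopt the second term as the optimal redundancy because it agrees with source coding. There, Merhav \cite{merhav} showed that a piecewise constant source costs $\frac12\log T$ per parameter and $\log T$ per switch to first order, and sequential codes were given in \cite{willems,shamir}. Tracking bounds for other losses appear in \cite{herbster,gll}. The optimal interval regret for finitely many experts under the mix loss is found in \cite{adamskiy}, and rates for tracking a mean in stochastic noise are studied in \cite{gafni}.

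Much sharper results exist for $S=1$. Under the log-loss, the minimax regret is the logarithm of Shtarkov's sum \cite{shtarkov}, and it is known up to $o(1)$ \cite{xie}. For the square loss on $[-1,1]$, Takimoto and Warmuth \cite{tw} proved that it equals $\log T-\log\log T+o(1)$. Their solution uses a quadratic value function, which is lost once we maximize over switch times. For $S\geq2$, we know of no earlier determination of the terms after the leading one. These terms are our subject.

We use several known tools. The mixture is a form of defensive forecasting \cite{ckzv} with a separate learning rate for each expert \cite{cv}. The lower bounds use random outcomes as in \cite{merhav,aabr}. The detection delay in Lemma \ref{lem:residual} and the change of measure in Lemma \ref{lem:count} are familiar from sequential analysis \cite{lorden,siegmund}.

\subsection{Contributions and Organization}
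\subsubsection{Section \ref{sec:pre}}
We show that an expert far from $\theta_0$ admits a learning rate above $\alpha$, and we give a mixture that exploits this.
\subsubsection{Section \ref{sec:upper}}
We construct a polynomial time scheme that improves on the coding redundancy by $\frac{2}{k\alpha}\log\log(T/S)$ per switch.
\subsubsection{Section \ref{sec:lower}}
We prove that this scheme is optimal up to $O(1)$ per segment, uniformly in $S$.
\subsubsection{Section \ref{sec:exact}}
We determine $V(S,T)$ up to $o(1)$ for every fixed $S$. This is our main result, Theorem \ref{thm:exact}.
\subsubsection{Section \ref{sec:con}}
We list what remains open.

\section{Preliminaries}\label{sec:pre}
\subsection{Important Definitions}
We rescale the loss so that $\alpha=1$, except in statements that display $\alpha$ and in Corollary \ref{cor:square}. The letters $c,C$ denote positive constants that depend only on the loss and may change between lines. We set
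\begin{gather*}
n=T/S,\qquad L=\log n,\qquad N=\tfrac32S-1,\\
\delta=(\kappa L)^{-1/k},\qquad M=n\delta^2,\qquad u(\theta)=\frac{\theta-\theta_0}{\sigma\delta},
\end{gather*}
and $u_s=u(\theta_s)$. As $n\to\infty$,
\begin{align}
Lh(\theta)=|u(\theta)|^k+o(1)\label{eq:scale}
\end{align}
uniformly for bounded $u(\theta)$. Also, $h(\theta)\geq c|\theta-\theta_0|^k$ on $[0,1]$.

A predictor $\bp$ computes $p_t$ from $y_1,\ldots,y_{t-1}$. Its law $P$ is the distribution on $\{0,1\}^T$ with these conditional probabilities. The law of a competitor is $P_\xi$. We write $\E_p$ for expectation over Bernoulli($p$) outcomes and $D(q\|p)$ for the Bernoulli relative entropy.

\begin{definition}
For a function $f$ and predictors $\bp,\bq$, let
\begin{align*}
g_f(p,q,y)&\triangleq\int_p^q\frac{(y-r)f(r)}{r(1-r)}\,dr,\\
R_f(\bp,\bq)&\triangleq\sum_{t}g_f(p_t,q_t,y_t).
\end{align*}
\end{definition}
Then $g\triangleq g_{1-h}$ is the loss difference \eqref{eq:proper}, and $R_1(\bp,\xi)=\log(P_\xi(y)/P(y))$. For interior predictions, the regret therefore splits as
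\begin{align}
R\triangleq R_{1-h}=R_1-R_h.\label{eq:split}
\end{align}
We call $R_h$ the discount. From \eqref{eq:proper}, we have $|g|\leq C|p-q|$ and $\E_pg\leq-c(p-q)^2$. The best value on a segment of length $m$ is its mean outcome, and moving this value by $z$ costs at most $Cmz^2$.

\begin{lemma}\label{lem:rate}
There is $a\in(0,1]$ such that, for all $\rho,p,q\in[0,1]$ and $\eta=1+a\rho^k$,
\begin{align*}
\E_pe^{\eta g(p,q,y)}\leq\begin{cases}1,&\text{if }|q-\theta_0|\geq\rho,\\ 1+\rho^2,&\text{otherwise.}\end{cases}
\end{align*}
\end{lemma}
\begin{proof}
See Appendix \ref{app:rate}.
\end{proof}

\subsection{Algorithm Framework}
Each of finitely many experts $e$ has a first round $t_e$, a mass $\pi_e>0$ and a rate $\eta_e\geq1$. In round $t\geq t_e$, it offers a prediction $q_{e,t}$ and a toll $d_{e,t}\geq0$ such that
\begin{align*}
\Lambda_{e,t}(p,y)\triangleq\exp\big(\eta_e\,g(p,q_{e,t},y)-d_{e,t}\big)
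\end{align*}
satisfies $\E_p\Lambda_{e,t}(p,y)\leq1$ for every $p$. Its weight starts at $\omega_{e,t_e}=\pi_e$. The mixture picks $p_t$ so that $\sum_e\omega_{e,t}\Lambda_{e,t}(p_t,y)$ is the same for both $y$, and then updates
\begin{align*}
\omega_{e,t+1}=\min\{1,\ \omega_{e,t}\Lambda_{e,t}(p_t,y_t)\}.
\end{align*}
Such a $p_t$ exists by continuity, because $g(0,q,1)\geq g(0,q,0)$ and $g(1,q,1)\leq g(1,q,0)$.

\begin{lemma}\label{lem:mix}
Let $\bq$ follow experts $e_1,\ldots,e_S$ with $1=t_{e_1}<\cdots<t_{e_S}$, each from its first round until the next one starts. With $d_e=\sum_td_{e,t}$,
\begin{align*}
R(\bp,\bq)\leq\sum_{s=1}^S\frac{\log(1/\pi_{e_s})+d_{e_s}}{\eta_{e_s}}+\sum_e\pi_e.
\end{align*}
\end{lemma}
\begin{proof}
The equalized sum equals its own expectation under $p_t$, so it is at most $\sum_e\omega_{e,t}$. Let $z_e$ be the total weight that the cap removes from $e$. It follows that $\sum_ez_e\leq\sum_e\pi_e$. Capping a weight $\omega>1$ lowers its logarithm by at most $\omega-1$. Hence, for every $t'\geq t_e$,
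\begin{align*}
0\geq\log\pi_e+\eta_e\sum_{t=t_e}^{t'}g(p_t,q_{e,t},y_t)-d_e-z_e.
\end{align*}
Divide by $\eta_e\geq1$ and sum over $e_1,\ldots,e_S$.
\end{proof}

\section{A Tractable Approach: A Mixture Scheme below the Coding Redundancy}\label{sec:upper}
By Lemma \ref{lem:rate}, values at distance much more than $\delta$ from $\theta_0$ are cheap to follow. The expensive competitors thus have jumps of order $\delta$. The time of such a jump need only be encoded to within $\delta^{-2}$ rounds, since gradient descent can bridge the gap at constant cost. In this section, $n$ exceeds a sufficiently large constant.

\subsection{Hyper-Expert Scheme}
Let $r_j=2^j\sigma\delta$, where $j$ runs from $0$ to the first index with $r_j\geq1$. Let
\begin{align*}
B_j=[\theta_0-r_j,\theta_0+r_j]\cap[0,1],\qquad m_j=\lceil r_j^{-2}\rceil.
\end{align*}
Let $G$ and $G'$ be the uniform grids in $[0,1]$ with steps $1/\lceil n^{1/2}\rceil$ and $1/\lceil n^{1/4}\rceil$.

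The function $\psi(p)=l(p,0)-l(p,1)$ has derivative $w$. In the coordinate $\psi$, the loss is convex with derivative $p-y\in[-1,1]$. A \emph{$j$-bridge} is a run of $m_j$ rounds of projected gradient descent on $\psi(B_j)$ with step $r_j^2$. By the standard bound \cite{zinkevich}, its regret on any subinterval against any point of $B_j$ is at most
\begin{align}
\frac{(Cr_j)^2}{2r_j^2}+\frac{m_jr_j^2}{2}\leq C.\label{eq:bridge}
\end{align}

There are four kinds of experts, each with a value $q$.
\begin{enumerate}
\item \emph{Opening}: for each $j$ and $q\in G\cap B_j$, predict $q$ from round $1$.
\item \emph{Bridged}: for each $j$, $q\in G\cap B_j$ and first round $t\equiv1\pmod{m_j}$, run a $j$-bridge and then predict $q$.
\item \emph{Fine}: for each first round $t$ and $q\in G$, predict $q$.
\item \emph{Coarse}: for each first round $t$ and $q\in G'$, predict $q$.
\end{enumerate}
This makes $O(T\sqrt n)$ experts, and each round requires solving one scalar equation.

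\subsection{Weighting Scheme}
The masses of the four kinds are, in order,
\begin{align*}
4^{-j}M^{-1/2},\qquad16^{-j}M^{-3/2},\qquad n^{-3/2},\qquad n^{-5/4},
\end{align*}
except that a coarse expert starting in round $1$ has mass $n^{-1/4}$. Every expert has rate $1+a|q-\theta_0|^k$. The toll is $r_j^2$ during a $j$-bridge and zero otherwise.

\begin{remark}\label{rem:valid}
The tolls are valid by Lemma \ref{lem:rate}, and $d_e\leq5$. Scale $j$ has $O(2^j\sqrt M)$ values and $O(4^jSM)$ bridge positions. Hence $\sum_e\pi_e\leq CS$.
\end{remark}

\begin{theorem}\label{thm:upper}
On every outcome sequence, and for every competitor $\xi$ whose values are its segment means, the mixture satisfies
\begin{align*}
R(\bp,\xi)\leq N\log M+CS-c\sum_{s=1}^S|u_s|^k.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\section{A Converse: Optimality up to a Constant per Segment}\label{sec:lower}
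\begin{theorem}\label{thm:uniform}
Uniformly over $1\leq S\leq T/3$, with $n=T/S$,
\begin{align*}
\alpha V(S,T)=\Big(\frac{3S}2-1\Big)\Big(\log n-\frac2k\log\log n\Big)+O(S).
\end{align*}
\end{theorem}
\begin{proof}
The right side is $N\log M+O(S)$. For bounded $n$, both sides are $O(S)$. For large $n$, Theorem \ref{thm:upper} gives the upper bound.

For the lower bound, take $2S$ consecutive blocks of $\lfloor n/2\rfloor$ rounds. Draw $\theta_s$ uniformly from the points of $G$ with $(-1)^su_s\in[1,2]$. For $s<S$, draw $\tau_s$ uniformly from the multiples of $m_0$ in block $2s$. All draws are independent, and $y\sim P_\xi$. There are at least $c\sqrt M$ choices per value and $cM$ per switch, so the entropy of $\xi$ is at least $N\log M-CS$.

Estimate $\theta_s$ by rounding the mean of block $2s-1$ to $G$. Estimate $\tau_s$ by the candidate $\tau$ that maximizes $(-1)^s\sum_{t\leq\tau}(y_t-\theta_0)$. By Hoeffding's inequality, either estimate errs by $i$ grid steps with probability at most $2e^{-c|i|}$. Each error thus has bounded entropy, and the mutual information satisfies $I(\xi;y)\geq N\log M-CS$.

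By properness, the best learner on average is $p_t=\E[\xi_t\mid y_1,\ldots,y_{t-1}]$. It has $|u(p_t)|\leq2$, so $h\leq C/L$ between $p_t$ and $\xi_t$. Its expected regret is therefore at least
\begin{align*}
\Big(1-\frac CL\Big)\sum_t\E D(\xi_t\|p_t)=\Big(1-\frac CL\Big)I(\xi;y).
\end{align*}
Since $\log M\leq L$, this is at least $N\log M-CS$.
\end{proof}

\begin{corollary}\label{cor:red}
The redundancy over the minimax base algorithm is
\begin{multline*}
V(S,T)-S\,V(1,\lfloor n\rfloor)\\=\frac{S-1}{\alpha}\Big(\log n-\frac2k\log\log n\Big)+O(S).
\end{multline*}
\end{corollary}
Any weighting of the $\binom{T-1}{S-1}$ segmentations gives one of them a code length of at least $(S-1)\log n$. Thus \eqref{eq:source}, even with the best base algorithm and the best weights, can be improved by $\frac2{k\alpha}\log\log n$ per switch, and by at most a constant more.

\section{An Exact Approach: The Constant Term}\label{sec:exact}
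\begin{definition}
The energy of $u\in\mathbb R^S$ is
\begin{align*}
\En(u)&\triangleq\frac12\sum_{s=1}^S|u_s|^k+\sum_{s=1}^{S-1}J(u_s,u_{s+1}),\\
J(v,v')&\triangleq2\int_0^1(1-z)\,|v+z(v'-v)|^k\,dz.
\end{align*}
\end{definition}

\begin{theorem}\label{thm:exact}
For every fixed $S$, as $T\to\infty$,
\begin{align*}
\alpha V(S,T)=\Big(\frac{3S}{2}-1\Big)\log\frac{T}{(\kappa\log T)^{2/k}}+\log C_{S,k}+o(1),
\end{align*}
where
\begin{align*}
C_{S,k}=\frac{2^{1-5S/2}}{\Gamma(3S/2)}\int_{\mathbb R^S}e^{-\En(u)}\prod_{s=1}^{S-1}(u_{s+1}-u_s)^2\,du.
\end{align*}
\end{theorem}
The proof has three parts. We confine the game to a neighborhood of $\theta_0$. We show that the discount in \eqref{eq:split} is then the energy of the best competitor. Finally, we evaluate a Shtarkov sum weighted by $e^{-\En}$.

\subsection{Localization}
Fix $K>0$ and let $B=\{\theta:|u(\theta)|\leq K\}$. From now on, constants may also depend on $S$ and $K$. Take a uniform grid in $B$ that contains its endpoints and has step of order $1/(L\sqrt T)$. Let $\Xi$ be the set of competitors with values in this grid, so that $|\Xi|\leq CT^NL^S$. Let $V_K$ be the minimax regret against $\Xi$.

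\begin{lemma}\label{lem:local}
\begin{enumerate}
\item For every $\epsilon>0$ and every large enough $K$, we have $V_K\leq V(S,T)\leq V_K+\epsilon+o(1)$.
\item Every predictor $\bp$ satisfies $V_K\geq\E_P\max_{\xi\in\Xi}R(\bp,\xi)$.
\item Some predictor with values in $B$ satisfies $\max_{\xi\in\Xi}R(\bp,\xi)=V_K$ on every sequence.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:local}.
\end{proof}

\subsection{The Discount}
Let $\lambda_s=(\tau_s-\tau_{s-1})/T$. A competitor is \emph{$\gamma$-regular} if all $\lambda_s$ and all $|u_{s+1}-u_s|$ are at least $\gamma$.

\begin{lemma}\label{lem:residual}
Let $\bp$ be any predictor with values in $B$, and let $y\sim P$. The following hold uniformly in $\bp$ for large $T$.
\begin{enumerate}
\item There is a constant $C_0$ such that, with probability at least $1-T^{-2}$, every $\xi\in\Xi$ with $R(\bp,\xi)\geq0$ or $R_1(\bp,\xi)\geq0$ has $|R_h(\bp,\xi)|\leq C_0$.
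\item Fix $\gamma,\epsilon,A>0$. With probability $1-o(1)$, every $\gamma$-regular $\xi\in\Xi$ with
\begin{align}
R_1(\bp,\xi)\geq NL-A\log L\label{eq:hard}
\end{align}
has $|R_h(\bp,\xi)-\En(u)|\leq\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:residual}.
\end{proof}
The idea is that a log-loss regret as large as \eqref{eq:hard} arises in essentially one way. About $L/2$ is spent estimating each value, where the defect is $|u_s|^k/L$. About $L$ is spent detecting each jump, where the average defect is $J(u_s,u_{s+1})/L$.

\subsection{The Weighted Shtarkov Sum}
\begin{lemma}\label{lem:count}
Let $\phi\geq0$ be a continuous function of $(u,\lambda)$ on the product of $[-K,K]^S$ and the closed simplex. Then
\begin{align*}
\Z(\phi)\triangleq\sum_y\max_{\xi\in\Xi}\phi(\xi)P_\xi(y)=(T\delta^2)^N\Big(\int\phi\,d\nu+o(1)\Big),
\end{align*}
where
\begin{align*}
d\nu=\prod_{s=1}^S\sqrt{\frac{\lambda_s}{2\pi}}\,du_s\ \prod_{s=1}^{S-1}\frac{(u_{s+1}-u_s)^2}{2}\,d\lambda_s.
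\end{align*}
\end{lemma}
\begin{proof}
See Appendix \ref{app:count}.
\end{proof}

\subsection{The Minimax Regret}
\begin{proof}[Proof of Theorem \ref{thm:exact}]
Fix small $\gamma,\epsilon>0$. Let $\chi(u,\lambda)\in[0,1]$ be continuous, equal to $1$ at $2\gamma$-regular points, and equal to $0$ at points that are not $\gamma$-regular.

\emph{Lower bound.} Let $\phi_-=\chi e^{-\En}$ and
\begin{align*}
P(y)=\max_{\xi\in\Xi}\phi_-(\xi)P_\xi(y)/\Z(\phi_-).
\end{align*}
Changing one outcome from $0$ to $1$ multiplies each $P_\xi$ by a factor in $\{p/(1-p):p\in B\}$. The same holds for $P$ and its marginals, so the predictor $\bp$ of $P$ has values in $B$. The maximizing $\xi$ is $\gamma$-regular and satisfies
\begin{align*}
R_1(\bp,\xi)\geq\log\Z(\phi_-)+\En(u).
\end{align*}
By Lemma \ref{lem:count}, this implies \eqref{eq:hard} for a fixed $A$. By Lemma \ref{lem:residual}, the difference $R(\bp,\xi)-\log\Z(\phi_-)$ is at least $-\epsilon$ with probability $1-o(1)$, and at least $-C_0$ with probability at least $1-T^{-2}$. It is always at least $-CT$. Part 2 of Lemma \ref{lem:local} gives
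\begin{align}
V_K\geq\log\Z(\phi_-)-\epsilon-o(1).\label{eq:low}
\end{align}

\emph{Upper bound.} Take $\bp$ from part 3 of Lemma \ref{lem:local}. For each $y$, the best $\xi\in\Xi$ satisfies
\begin{align*}
e^{V_K}P(y)=e^{-R_h(\bp,\xi)}P_\xi(y).
\end{align*}
On the events of Lemma \ref{lem:residual}, we have $|R_h|\leq C_0$, so \eqref{eq:low} implies \eqref{eq:hard}. Hence $e^{-R_h}\leq\phi_+(\xi)$, where
\begin{align*}
\phi_+=\chi e^{\epsilon-\En}+(1-\chi)e^{C_0}.
\end{align*}
Summing over these sequences gives $(1-o(1))e^{V_K}\leq\Z(\phi_+)$.

Apply Lemma \ref{lem:count} to $\phi_-$ and $\phi_+$, and let $\epsilon,\gamma\to0$. Since $C_0$ depends on neither,
\begin{align*}
V_K=N\log(T\delta^2)+\log\int_{\|u\|_\infty\leq K}e^{-\En}d\nu+o(1).
\end{align*}
Now let $K\to\infty$ and use part 1 of Lemma \ref{lem:local}. The integral of $\prod_s\sqrt{\lambda_s}$ over the simplex is $\Gamma(3/2)^S/\Gamma(3S/2)$, and $\Gamma(3/2)/\sqrt{2\pi}=2^{-3/2}$. Finally, $\log L=\log\log T+o(1)$.
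\end{proof}

We can now evaluate the example used in \cite{source}.
\begin{corollary}\label{cor:square}
For the loss $(\theta-x)^2$ with $\theta,x\in[-1,1]$, the minimax regret is $(3S-2)(\log n-\log\log n)+O(S)$ for $S\leq T/3$. For fixed $S$, it is
\begin{align*}
(3S-2)(\log T-\log\log T)+2\log C_{S,2}+o(1),
\end{align*}
where $C_{1,2}=1$ and $C_{2,2}=27\pi/(4\cdot23^{3/2})$.
\end{corollary}
\begin{proof}
Drop the common term $x^2$. The terminal value of the game, which is minus the best competitor's loss, is convex in the outcomes. If the value $U_t$ after round $t$ is convex, then $\theta^2-2\theta x_t+U_t$ is maximized at $x_t=\pm1$. For fixed $x_t$, it is jointly convex in $\theta$ and the earlier outcomes, so $U_{t-1}$ is convex. The game thus has the value of the binary game with loss $4(p-y)^2$.

For $k=2$, we have $J(v,v')=(3v^2+2vv'+v'^2)/6$. When $S=2$, the Hessian of $\En$ has rows $(2,\frac13)$ and $(\frac13,\frac43)$ and determinant $23/9$. The associated Gaussian gives $u_2-u_1$ the variance $36/23$. Hence $C_{2,2}=\frac1{32}\cdot\frac{6\pi}{\sqrt{23}}\cdot\frac{36}{23}$. The case $S=1$ is immediate.
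\end{proof}
For $S=1$, this recovers the formula of \cite{tw}, including its zero constant term, by a different method.

\section{Conclusion}\label{sec:con}
For a binary loss of order $k$, the source coding redundancy is correct to first order and too large by $\frac2{k\alpha}\log\log(T/S)$ per switch. A polynomial time mixture removes this excess and is minimax up to a constant per segment. For fixed $S$, the whole nonvanishing part of the minimax regret depends on the loss only through $\alpha$, $k$ and $\kappa$.

Our learners know $S$ and $T$, and the one that attains the constant term uses backward induction. We leave open whether this term can be attained efficiently, what it is when $S$ grows with $T$, and how the expansion changes for larger alphabets.

\appendices
\section{Proof of Lemma \ref{lem:rate}}\label{app:rate}
Let $F(q)=\E_pe^{g(p,q,y)}$ and $\rho_*=\max\{|p-\theta_0|,|q-\theta_0|\}$. We first show that
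\begin{align}
F(q)\leq1-c\rho_*^k(p-q)^2.\label{eq:slack}
\end{align}
By continuity, and by exchanging the outcomes if necessary, assume $0<p<q<1$.

If $p$ and $q$ lie within $\epsilon$ of the same endpoint, then $\E_pg^2\leq C\epsilon(p-q)^2$. For a small fixed $\epsilon$, the bound $F\leq1+\E_pg+C\,\E_pg^2$ gives \eqref{eq:slack}.

Otherwise, differentiate and use $g=g_1-g_h$. For $r>p$,
\begin{align*}
F'(r)&=(1-h(r))\Big(e^{-\int_p^r\frac{h(v)}{v}dv}-e^{\int_p^r\frac{h(v)}{1-v}dv}\Big)\\
&\leq-(1-h(r))\int_p^rh(v)\,dv\leq0.
\end{align*}
The middle third of $[p,q]$ lies in $[\epsilon/3,1-\epsilon/3]$, where $1-h\geq c$. By homogeneity and compactness, the average of $|v-\theta_0|^k$ over the first third is at least $c\rho_*^k$. Integrating $F'$ from $F(p)=1$ proves \eqref{eq:slack}.

For $\eta\in[1,2]$, we have $\partial_\eta\E_pe^{\eta g}\leq\E_pg+C\,\E_pg^2\leq C(p-q)^2$. Therefore
\begin{align*}
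\E_pe^{\eta g}\leq1+(Ca\rho^k-c\rho_*^k)(p-q)^2.
\end{align*}
Choose $a$ with $Ca\leq\min\{c,1/4\}$. If $\rho_*\geq\rho$, the right side is at most $1$. If not, then $|p-q|\leq2\rho$, and it is at most $1+\rho^2$.

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Call a segment short if its length is at most $\sqrt n$, and long otherwise. Let $j_s$ be the least $j$ with $\theta_s\in B_j$, and put $j_0=0$. Round $\theta_s$ to the nearest $q_s\in G'$ on a short segment, and to the nearest $q_s\in G\cap B_{j_s}$ on a long one. The rounding costs at most $C(S+T/n)\leq CS$.

Assign to segment $s$ an expert $e_s$ with value $q_s$ as follows.
\begin{itemize}
\item A short segment gets the coarse expert that starts with it.
\item A long first segment gets the opening expert of scale $j_1$.
\item A long segment after a short one gets the fine expert that starts with it.
\item A long segment after a long one gets the bridged expert of scale $\max\{j_{s-1},j_s\}$ whose bridge contains round $\tau_{s-1}+1$.
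\end{itemize}
Since $2m_0\leq\sqrt n$, the bridges are disjoint, and each meets only its two segments. By \eqref{eq:bridge}, following these experts costs at most $CS$ more than $\xi$. By Lemma \ref{lem:mix} and Remark \ref{rem:valid}, it remains to sum the charges $\log(1/\pi_{e_s})/\eta_{e_s}$.

Put $\beta_1=\frac12\log M$ and $\beta_s=\frac32\log M$ for $s\geq2$. These sum to $N\log M$, and each is at least $L/4$. On a long segment, $|u(q_s)-u_s|\leq1$ and $1/\eta_{e_s}\leq1-\frac a2|q_s-\theta_0|^k$. Hence
\begin{align*}
\beta_s/\eta_{e_s}\leq\beta_s-c|u_s|^k+C.
\end{align*}
The charge of $e_s$ thus exceeds $\beta_s$ by at most
\begin{align*}
&C(1+j_{s-1}+j_s)-c|u_s|^k&&\text{(opening, bridged)},\\
&C\log L-c|u_s|^k&&\text{(fine)},\\
&C\log L-L/4&&\text{(coarse)}.
\end{align*}
Every fine expert follows a coarse one, to which we transfer its term $C\log L$. The coarse excess is then at most $-L/8$. This is at most $-c|u_s|^k$, because $|u_s|^k\leq CL$. Finally, $j_s\leq\log_2(2+2|u_s|)$, so the terms $Cj_s$ are absorbed by halving $c$ and adding $CS$.

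\section{Proof of Lemma \ref{lem:local}}\label{app:local}
\emph{Part 1.} Clearly $V_K\leq V$. Merge a minimax learner for $\Xi$, with weight $e^{-\epsilon}$, and the learner of Theorem \ref{thm:upper}, with weight $1-e^{-\epsilon}$. Consider a best competitor, whose values are its segment means. If they all lie in $B$, rounding to $\Xi$ costs $O(L^{-2})$, so the regret is at most $V_K+\epsilon+o(1)$. Otherwise, it is at most
\begin{align*}
N\log M+CS-cK^k-\log(1-e^{-\epsilon}),
\end{align*}
with $c,C$ independent of $K$. For large $K$, this is less than $V$ by Theorem \ref{thm:uniform}. The worst case of the merged learner is at least $V$, so it is of the first kind.

\emph{Part 2.} By properness, $\bp$ minimizes the expected loss under $P$.

\emph{Part 3.} Let $U_T(y)=-\min_{\xi\in\Xi}\sum_tl(\xi_t,y_t)$ and
\begin{align*}
U_{t-1}(y_{<t})=\min_p\max_{y_t}\big(l(p,y_t)+U_t(y_{<t},y_t)\big),
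\end{align*}
so that $U_0=V_K$. Changing one outcome from $0$ to $1$ changes $U_T$ by an amount in the interval $\psi(B)$. The recursion is monotone and commutes with adding constants, so every $U_t$ has the same property. Hence some $p_t\in B$ satisfies
\begin{align*}
\psi(p_t)=U_t(y_{<t},1)-U_t(y_{<t},0).
\end{align*}
This prediction equalizes the two outcomes. It attains the minimum, because moving it raises one of the two losses. Thus $l(p_t,y_t)=U_{t-1}-U_t$ on every sequence, and the sum telescopes.

\section{Proof of Lemma \ref{lem:residual}}\label{app:residual}
\subsection{A Comparison Inequality}
Let $\bp,\bq$ take values in a subinterval of $[\theta_0/2,(1+\theta_0)/2]$ on which $|f|\leq F$, and let $y\sim P$. We claim that, for $x>0$, with probability at least $1-3e^{-x}$,
\begin{equation}
\begin{aligned}
R_1(\bp,\bq)&\leq Cx,\\
|R_f(\bp,\bq)|&\leq CF\big(x+R_1(\bp,\bq)^-\big),
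\end{aligned}\label{eq:compare}
\end{equation}
where $z^-=\max\{-z,0\}$. The same holds for sums over any fixed set of rounds.

By scaling, take $F=1$. Let $Q=\sum_t(p_t-q_t)^2$. We have $|g_f|\leq C|p-q|$, $|\E_pg_f|\leq C(p-q)^2$ and $\E_pg_1\leq-2(p-q)^2$. By Hoeffding's lemma, the variables $\exp(\pm R_f-CQ)$ and $\exp(c(R_1+Q))$ have mean at most $1$ for suitable constants. Markov's inequality gives $|R_f|\leq CQ+x$ and $R_1+Q\leq Cx$, which imply \eqref{eq:compare}.

\subsection{Part 1}
Apply \eqref{eq:compare} to every $\xi\in\Xi$, with $f=Lh$ and $x=(N+3)\log T$. By \eqref{eq:scale}, $f$ is bounded on $B$. With probability at least $1-T^{-2}$, every $\xi$ satisfies $|R_h|\leq C+CR_1^-/L$. Under either hypothesis, $R_1^-\leq|R_h|$, and the claim follows.

\subsection{Part 2}
It suffices to prove the bound $O(\epsilon)$ for $\epsilon<1$. Call a probability negligible if it is $O(L^{-b})$ for every $b$. All estimates below are uniform over $\gamma$-regular $\xi$.

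\subsubsection{A Reference Predictor}
Let $\iota=\delta^2/L$. Let $c_s$ be the multiple of $\iota$ nearest to $\theta_s$, and let $I_s=[c_s-\iota,c_s+\iota]$. For $s<S$, set
\begin{align*}
n_s=\left\lceil\frac{(1+2\epsilon)L}{D(\theta_{s+1}\|\theta_s)}\right\rceil=O(L\delta^{-2}).
\end{align*}
Call $(\tau_s,\tau_s+n_s]$ the $s$th delay. The body of a segment is what remains after the delays are removed.

The predictor $\bb^\xi$ has $S$ phases, and phase $s<S$ ends with the $s$th delay. In phase $s$, it runs a fresh Bayes predictor with the uniform prior on $I_s$. Its predictions in that phase lie in $I_s$.

Let $X_s$ be the part of $R_1(\bb^\xi,\xi)$ from the $s$th body, which begins with phase $s$. On every sequence,
\begin{align}
X_s\leq L/2+C.\label{eq:body}
\end{align}
Indeed, the log-likelihood has second derivative at least $-CT$ on $I_s$. On one side of $\theta_s$, it therefore drops by at most $C$ over a distance $T^{-1/2}$. That interval has prior mass at least $T^{-1/2}$.

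\subsubsection{Typical Sequences}
Under $P_\xi$, each of the following fails with negligible probability.

(a) No $n_s$ consecutive rounds inside segment $s$ satisfy
\begin{align}
\sum g_1(c_s,c_{s+1},y_t)\geq(1+\epsilon)L.\label{eq:alarm}
\end{align}
Replacing $c_s,c_{s+1}$ by $\theta_s,\theta_{s+1}$ changes the sum by $O(n_s\iota)=O(1)$. After the replacement, its exponential has mean $1$. The failure probability is thus $O(Te^{-(1+\epsilon)L})$.

(b) On the $s$th delay,
\begin{align*}
\sum g_1(\theta_s,\theta_{s+1},y_t)&=(1+2\epsilon)L+o(L),\\
\sum g_{Lh}(\theta_s,\theta_{s+1},y_t)&=(1+2\epsilon)J(u_s,u_{s+1})L+o(L).
\end{align*}
The means have these values by the choice of $n_s$ and by \eqref{eq:scale}. The terms are $O(\delta)$, so Hoeffding's inequality bounds the probability of a deviation $L^{3/4}$ by $e^{-\Omega(\sqrt L)}$. Replacing $\theta_s$ by $b^\xi_t$ changes either sum by $O(1)$.

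(c) The part of $R_{Lh}(\bb^\xi,\xi)$ from the $s$th body is $Lh(\theta_s)X_s+o(L)$. To see this, apply \eqref{eq:compare} on that body to the pair $(\xi,\bb^\xi)$, with $x=\sqrt L$ and $f=Lh-Lh(\theta_s)$. This $f$ is $o(1)$ on $I_s$ by \eqref{eq:scale}, and \eqref{eq:body} bounds the term $R_1^-$.

We now transfer these facts to $P$. A sequence that satisfies \eqref{eq:hard} has $P(y)\leq e^{-NL}L^AP_\xi(y)$, and $|\Xi|\leq Ce^{NL}L^S$. By a union bound, outside a $P$-negligible event, (a)--(c) hold for every $\gamma$-regular $\xi$ that satisfies \eqref{eq:hard}.

\subsubsection{A Small Family}
Modify $\bb^\xi$ so that it does not know the switch times. In phase $s<S$, it waits until the last $n_s$ rounds belong to the phase and satisfy \eqref{eq:alarm}. It ends the phase $i_s$ rounds later, where $i_s\in\{0,\ldots,n_s\}$ is a parameter. The modified predictor depends only on the numbers $c_s,n_s,i_s$. As $\xi$ varies, we obtain a family $\mathcal F$ of only $L^{O(1)}$ predictors.

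Suppose that (a) and (b) hold. By induction on $s$, the wait ends during the $s$th delay, and a suitable $i_s$ ends the phase exactly at $\tau_s+n_s$. Thus $\bb^\xi$ agrees along $y$ with some $\bb\in\mathcal F$. Outside a $P$-negligible event, \eqref{eq:compare} holds for all pairs $(\bp,\bb)$ with $\bb\in\mathcal F$, $f=Lh$ and $x=\sqrt L$.

\subsubsection{Combining the Estimates}
On the remaining sequences, \eqref{eq:hard} and (b) give
\begin{multline*}
NL-o(L)\leq R_1(\bp,\xi)\\=R_1(\bp,\bb)+\sum_sX_s+(S-1)(1+2\epsilon)L+o(L).
\end{multline*}
Here $N=S/2+S-1$, $R_1(\bp,\bb)\leq o(L)$, and $X_s\leq L/2+C$. This forces
\begin{align*}
R_1(\bp,\bb)=O(\epsilon L),\qquad X_s=L/2+O(\epsilon L).
\end{align*}
The first estimate and \eqref{eq:compare} give $R_{Lh}(\bp,\bb)=O(\epsilon L)$. The second, with (b), (c) and \eqref{eq:scale}, gives $R_{Lh}(\bb,\xi)=(\En(u)+O(\epsilon))L$. Add the two and divide by $L$.

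\section{Proof of Lemma \ref{lem:count}}\label{app:count}
\subsection{One Value}
Let $I\subset B$ be an interval with endpoints on the grid and $|I|\sqrt T\to\infty$. Uniformly in $1\leq m\leq T$, with $\theta$ ranging over the grid,
\begin{align}
\sum_{y\in\{0,1\}^m}\max_{\theta\in I}P_\theta(y)=|I|\Big(\sqrt{\frac{m}{2\pi\sigma^2}}+o(\sqrt T)\Big).\label{eq:value}
\end{align}
Sequences with mean outside $I$ contribute at most $2$, since their maximum is at an endpoint. There are $m|I|+O(1)$ other means. By Stirling's formula, each contributes $O(m^{-1/2})$, and $(1+o(1))(2\pi m\sigma^2)^{-1/2}$ as $m,T\to\infty$. Rounding the mean to the grid costs only a factor $e^{-O(L^{-2})}$. This proves \eqref{eq:value}.

\subsection{One Switch}
Let $p,q\in B$. Let $P^{(i)}$ use $p$ on the first $m-i$ of $m$ rounds and $q$ on the last $i$. We claim that
\begin{align}
\sum_{y}\max_{0\leq i\leq m}P^{(i)}(y)=(1+O(\delta))\,mD(q\|p)+O(1).\label{eq:switch}
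\end{align}
Let $Y_i$ be the log-likelihood ratio of $q$ to $p$ on the last $i$ rounds. Let $Y_i^*=\max_{0\leq j\leq i}Y_j$ and $\Delta_i=Y_i^*-Y_{i-1}^*\in[0,C\delta]$. The left side of \eqref{eq:switch} is $\E_pe^{Y_m^*}$. Since $e^{Y_i^*}-e^{Y_{i-1}^*}=e^{Y_i}(1-e^{-\Delta_i})$, it equals
\begin{align*}
1+\sum_{i=1}^m\E_q(1-e^{-\Delta_i})=1+(1+O(\delta))\,\E_qY_m^*.
\end{align*}
Now $\E_qY_m=mD(q\|p)$. The difference $Y_m^*-Y_m$ is the running maximum of the log-likelihood ratio of $p$ to $q$, read forward in time. By Ville's inequality, it exceeds $z$ with probability at most $e^{-z}$ under $q$. Its mean therefore lies in $[0,1]$, which proves \eqref{eq:switch}.

\subsection{Upper Bound}
Divide the possible switch times into windows of $W$ or $W+1$ consecutive positions, where $W=\lfloor T^{1/5}\rfloor$. Divide $B$ into equal intervals with length of order $T^{-1/4}$. A cell prescribes a window for each switch and an interval for each value. Only $O(T^{N-4/5}L^S)$ competitors have two switches in the same window. Each contributes $O(1)$ to $\Z(\phi)$, so we discard them.

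In any remaining cell, the rounds whose segment is undetermined form $S-1$ disjoint stretches of length $W+O(1)$. On these rounds, replace each $\theta_s$ by the center of its interval. This changes $P_\xi(y)$ by a factor $1+O(T^{-1/20})$, uniformly in $y$. The maximum over the cell, and its sum over $y$, now factor into $S$ terms \eqref{eq:value} and $S-1$ terms \eqref{eq:switch}. Moreover,
\begin{align*}
D(\theta_{s+1}\|\theta_s)=(1+O(\delta))\,\delta^2(u_{s+1}-u_s)^2/2,
\end{align*}
and $W\delta^2\to\infty$. Hence, uniformly over the cells $\mathcal C$,
\begin{align}
\sum_y\max_{\xi\in\mathcal C}P_\xi(y)=(T\delta^2)^N\big(\nu(\mathcal C)+o(\operatorname{vol}\mathcal C)\big),\label{eq:cell}
\end{align}
where the volume is measured in the coordinates $(u,\lambda)$. Bound the maximum over cells by their sum. The uniform continuity of $\phi$ then gives the upper bound.

\subsection{Lower Bound}
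Fix $\gamma>0$, and keep only the cells whose members are all $\gamma$-regular. Trim a fraction $1/L$ from both ends of each window and interval. The change is absorbed in the error term of \eqref{eq:cell}. Members $\xi,\xi'$ of different trimmed cells satisfy
\begin{align*}
\sum_t(\xi_t-\xi'_t)^2\geq T^{1/6}
\end{align*}
for large $T$. Indeed, if some switch of $\xi$ has no switch of $\xi'$ within $W/L$ rounds, the sum is at least $c\gamma^2\delta^2W/L$. Otherwise, the two use the same windows, so some pair of corresponding values differs by at least $cT^{-1/4}/L$ on at least $\gamma T/2$ rounds.

It follows that
\begin{align*}
\sum_y\min\{P_\xi(y),P_{\xi'}(y)\}\leq\sum_y\sqrt{P_\xi(y)P_{\xi'}(y)}\leq e^{-cT^{1/6}}.
\end{align*}
For nonnegative numbers, $\max_ia_i\geq\sum_ia_i-\sum_{i<j}\min\{a_i,a_j\}$. Apply this to the maxima of $\phi P_\xi(y)$ over the trimmed cells, and sum over $y$. The subtracted terms total at most $\|\phi\|_\infty|\Xi|^2e^{-cT^{1/6}}=o(1)$. Now use \eqref{eq:cell} and let $\gamma\to0$.

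\end{document}
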